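# Prewhitening with Many Basis Functions in Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

A partially linear time series model is commonly fitted by removing the trend with $m$ basis functions, fitting an autoregression of order $\tau$ to the residuals, and refitting by generalized least squares. We ask how many basis functions this procedure tolerates. We treat unpenalized fits by polynomials or by Gaussian radial basis functions of fixed width, with a well-approximated trend and mutually independent stationary Gaussian errors and covariates having smooth positive spectra. Let $\rho=m/n$ stay away from one, and let $\tau\to\infty$ with $\tau=o(n^{1/16})$. The estimator of the regression coefficients is efficient if and only if $\tau\rho^2\to0$, and root-$n$ consistent if and only if $\tau\rho^2$ is bounded. For white errors and covariates, prewhitening multiplies the asymptotic variance by $1+2\tau\rho^2/(1+\rho)$. The autoregressive estimate of the long-run variance is consistent if and only if $\tau\rho\to0$. A closed-form correction restores efficiency throughout this range.

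## 1. Introduction

Generalized least squares with an estimated error covariance is a standard method for time series regression. The covariance is often taken from a long autoregression, as justified by Amemiya [1] and Berk [2]; see Perron and González-Coya [3] for recent work. You and Chen [4] and Aneiros-Pérez and Vilar-Fernández [5] studied partially linear models. Shao and Yang [6] gave conditions under which ARMA parameters are estimated as well from spline residuals as from the errors. These results concern situations in which residuals can stand in for errors.

Kato and Shiohama [7] expand the trend in $m$ basis functions, Gaussian radial ones in their numerical work, and prewhiten with $\tau=c\log n$ lags. They observe that $m$ often has to be large, but their limit theory holds it fixed. For independent data, Cattaneo et al. [8] showed that least squares remains root-$n$ normal when $m$ is proportional to $n$. It is natural to ask whether prewhitening is equally tolerant.

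Detrending is known to distort autocorrelations; see Chan et al. [9]. Worsley et al. [10] and Hansen [11] proposed bias corrections for autoregressions of fixed order, in brain imaging and in panels, respectively. Difference-based methods avoid residuals altogether [12]. To our knowledge, the distribution of the prewhitened estimator has not been found when $m$ may be proportional to $n$ and $\tau$ grows.

We derive this distribution for the two bases above. The residual spectrum has a gap around frequency zero. The fitted filter exploits the gap and then overweights a narrow band at its edge. With $\tau=c\log n$, efficiency holds exactly when $m=o(n/\sqrt{\log n})$. When $m$ is proportional to $n$, prewhitening destroys the root-$n$ rate of the initial estimator.

Several analytic ingredients have predecessors. The shape of the residual spectrum is the limiting density of the circular Jacobi ensemble studied by Bourgade et al. [13]. The concentration of polynomials with a multiple zero on an arc goes back to Lachance et al. [14]. The associated orthogonal polynomials are those of Geronimus, whose Chebyshev form is given by Simanek [15]. Prediction and orthogonality on a fixed arc were studied in [16–18], and polynomial limits of flat radial bases in [19]. Weak convergence of the spectrum does not suffice here, because the lag covariance matrix can have exponentially small eigenvalues. We approximate that matrix in relative error, uniformly in $m/n$.

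Sections 2.1 and 2.2 describe the model and the estimators, and Sections 2.3 and 2.4 state the results. Section 3 evaluates the formulas, Section 4 concludes, and the appendix contains the proofs.

## 2. Estimation Procedures

### 2.1. The Model

Consider
$$y_i=\alpha(t_i)+\boldsymbol\beta'\mathbf x_i+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{2.1}$$
where $\mathbf x_i\in\mathbb R^d$ and $d$ is fixed. Write $\mathbf y=\boldsymbol\alpha+\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$. Let $\mathbf B=(\phi_k(t_i))$ be the $n\times m$ basis matrix, and let $Q$ project onto the orthogonal complement of its columns. The positive integers $m$ and $\tau$ are nonrandom and may depend on $n$. We use the following conditions.

**(A)** The sequences $\{\varepsilon_i\}$ and $\{\mathbf x_i\}$ are centered, stationary, Gaussian, and independent of each other. Their autocovariances satisfy $\sum_k k^2(|\gamma(k)|+\|\Gamma(k)\|)<\infty$. For every $\omega$, $f(\omega)=\sum_k\gamma(k)e^{-ik\omega}$ is positive and $F(\omega)=\operatorname{Re}\sum_k\Gamma(k)e^{-ik\omega}$ is positive definite.

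**(B)** We have $\rho=m/n\le\rho_0$ for a fixed $\rho_0<1$. The basis is either $1,t,\dots,t^{m-1}$ or
$$\phi_k(t)=\exp\{-(t-\mu_k)^2/(2s^2)\},\qquad k=1,\dots,m,\tag{2.2}$$
with fixed $s>0$ and arbitrary distinct centers $\mu_k\in[0,1]$. Also $\|Q\boldsymbol\alpha\|=O(1)$.

**(C)** Either $\tau\to\infty$, or the errors are autoregressive of a fixed order less than $\tau$.

The last part of (B) holds if the trend lies in the span of the basis, as assumed in [7]. White noise satisfies (C) for every $\tau$.

### 2.2. The Estimation Algorithm and a Correction

The following is the algorithm of [7] with its penalties set to zero.

*Step 1.* With $\widetilde{\mathbf X}=Q\mathbf X$ and $\widetilde{\mathbf y}=Q\mathbf y$, compute the semiparametric ordinary least squares estimator and its residuals:
$$\widehat{\boldsymbol\beta}_{\rm SOLSE}=(\widetilde{\mathbf X}'\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}'\widetilde{\mathbf y},\qquad \widehat{\boldsymbol\varepsilon}=\widetilde{\mathbf y}-\widetilde{\mathbf X}\widehat{\boldsymbol\beta}_{\rm SOLSE}.\tag{2.3}$$

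*Step 2.* For $p(z)=\sum_{j=0}^\tau p_jz^j$, put
$$\mathcal L(p)=\frac1n\sum_{i=\tau+1}^n\Big|\sum_{j=0}^\tau p_j\widehat\varepsilon_{i-j}\Big|^2.\tag{2.4}$$
Let $1-\sum_{j=1}^\tau\widehat a_jz^j$ minimize $\mathcal L$ subject to $p_0=1$, and let $\widehat\sigma^2$ be the minimum. We call $\widehat p=(1-\sum_j\widehat a_jz^j)/\widehat\sigma$ the *normalized predictor* of the quadratic form $\mathcal L$. The fitted spectrum is $\widehat f(\omega)=|\widehat p(e^{i\omega})|^{-2}$.

*Step 3.* Let $\widehat{\mathbf V}$ be the $n\times n$ covariance matrix of the fitted autoregression. The semiparametric generalized least squares estimator is
$$\widehat{\boldsymbol\beta}_{\rm SGLSE}=(\mathbf X'\widehat{\mathbf M}\mathbf X)^{-1}\mathbf X'\widehat{\mathbf M}\mathbf y,\qquad
\widehat{\mathbf M}=\widehat{\mathbf V}^{-1}-\widehat{\mathbf V}^{-1}\mathbf B(\mathbf B'\widehat{\mathbf V}^{-1}\mathbf B)^{-1}\mathbf B'\widehat{\mathbf V}^{-1}.\tag{2.5}$$

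We propose an alternative to Step 3. For real $p$, define the cosine polynomial
$$g_p(\omega)=|p(e^{i\omega})|^2-\rho\sum_{j,k=0}^\tau p_jp_k\frac{\sin\{(\tau-j-k+\frac12)\omega\}}{\sin(\omega/2)}.\tag{2.6}$$
Its degree is at most $\tau$. With $\mathbf T(g)$ denoting the $n\times n$ Toeplitz matrix with symbol $g$, the corrected estimator is
$$\widehat{\boldsymbol\beta}_{\rm C}=\{\widetilde{\mathbf X}'\mathbf T(g_{\widehat p})\widetilde{\mathbf X}\}^{-1}\widetilde{\mathbf X}'\mathbf T(g_{\widehat p})\widetilde{\mathbf y}.\tag{2.7}$$
It uses the same autoregression and no further tuning parameter.

### 2.3. Sampling Properties of the Autoregression

Below, $\int$ without limits means $(2\pi)^{-1}\int_0^{2\pi}d\omega$, and polynomials are evaluated at $z=e^{i\omega}$. Define
$$W(\omega)=\Big(1-\frac{\rho^2}{\sin^2(\omega/2)}\Big)_+^{1/2},\qquad \omega_\rho=2\arcsin\rho.\tag{2.8}$$
This function is positive exactly on $(\omega_\rho,2\pi-\omega_\rho)$, which we call *the arc*. The first theorem shows that the autoregression sees the spectrum $fW$ in place of $f$.

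**Theorem 2.1.** *Assume (A), (B), and $\tau^5=o(n)$. Then*
$$\sup_{p\ne0,\ \deg p\le\tau}\left|\frac{\mathcal L(p)}{\int|p|^2fW}-1\right|=O_p\Big(\frac{\tau^2}{\sqrt n}\Big).\tag{2.9}$$

Put $\lambda=(1-\rho)/(1+\rho)$. Define $\omega(u)\in[\omega_\rho,\pi]$ and a weighted geometric mean of $f$ by
$$\cos\omega(u)=(1-\rho^2)\cos u-\rho^2,\qquad
\log L(x)=\frac1\pi\int_0^\pi\frac{(1-x^2)\log f(\omega(u))}{1-2x\cos u+x^2}\,du.\tag{2.10}$$

**Theorem 2.2.** *Assume (A)–(C) and $\tau^5=o(n)$. Then*
$$\begin{aligned}
\widehat a_\tau&=-\rho+o_p(1),\\
\widehat\sigma^2&=(1-\rho)(1-\rho^2)^\tau L(0)\{1+o_p(1)\},\\
\widehat f(0)&=(1-\rho)\lambda^\tau L(\lambda)\{1+o_p(1)\}.
\end{aligned}\tag{2.11}$$
*In particular, if $\tau\to\infty$ and $m\tau/n\to x\in[0,\infty]$, then $\widehat f(0)/f(0)\to e^{-2x}$ in probability.*

Thus the residual partial autocorrelations level off at $-m/n$ instead of zero, whatever the error spectrum in (A).

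### 2.4. Sampling Properties of the Regression Estimators

We say that $\widehat{\boldsymbol\beta}$ has *asymptotic covariance* $\Sigma_n$ if $\Sigma_n^{-1/2}\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\to N(0,I_d)$ in distribution. Put
$$\Sigma(g)=\Big(\int gFW\Big)^{-1}\Big(\int g^2fFW\Big)\Big(\int gFW\Big)^{-1},\qquad \Sigma_0=\Sigma(1/f).\tag{2.12}$$
Let $p_*$ be the normalized predictor of order $\tau$ for the form $\int|p|^2fW$. Let $J=F/f$ and $A=\pi^{-1}\int_0^\pi J(\omega(u))\,du$.

**Theorem 2.3.** *Assume (A)–(C) and $\tau^{16}=o(n)$. The fitted autoregression is stationary with probability tending to one, and the following hold.*

1. *Generalized least squares with the true error covariance has asymptotic covariance $\Sigma_0$. The SOLSE has asymptotic covariance $\Sigma(1)=O(1)$, and the SGLSE has asymptotic covariance $\Sigma_n=\Sigma(|p_*|^2)$.*

2. *If $\tau\to\infty$, then*
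$$\Sigma_n=A^{-1}+\frac{2\tau\rho^2}{1-\rho^2}A^{-1}J(\omega_\rho)A^{-1}+o(1+\tau\rho^2).\tag{2.13}$$
*In this case the SGLSE is efficient, meaning $\Sigma_n-\Sigma_0\to0$, if and only if $\tau\rho^2\to0$. It is root-$n$ consistent if and only if $\tau\rho^2=O(1)$.*

3. *If the errors and covariates are serially independent, then $\Sigma(1)=\Sigma_0$ and, for fixed or growing $\tau$,*
$$\Sigma_n=\Big(1+\frac{2\tau\rho^2}{1+\rho}\Big)\Sigma_0.\tag{2.14}$$

The correction removes this loss, even when $m$ is proportional to $n$.

**Theorem 2.4.** *Under the conditions of Theorem 2.3, $g_{\widehat p}-1/f\to0$ in probability, uniformly on the arc. The estimator $\widehat{\boldsymbol\beta}_{\rm C}$ has asymptotic covariance $\Sigma_0$, and $n\{\widetilde{\mathbf X}'\mathbf T(g_{\widehat p})\widetilde{\mathbf X}\}^{-1}=\Sigma_0+o_p(1)$.*

## 3. Numerical Illustration

Table 1 evaluates (2.11) and (2.14) for white errors of variance $\sigma^2$ and white covariates. The entries are values of the asymptotic formulas, not simulation results. The long-run variance is badly underestimated well before the regression estimator loses much precision.

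**Table 1.** Effect of $m=\rho n$ basis functions.

| $\rho$ | $\tau$ | Variance ratio, SGLSE to SOLSE | $\widehat\sigma^2/\sigma^2$ | $\widehat f(0)/f(0)$ |
|---|---|---|---|---|
| 0.05 | 5 | 1.02 | 0.938 | 0.576 |
| 0.05 | 20 | 1.10 | 0.904 | 0.128 |
| 0.20 | 5 | 1.33 | 0.652 | 0.105 |
| 0.20 | 20 | 2.33 | 0.354 | $2.4\times10^{-4}$ |
| 0.40 | 5 | 2.14 | 0.251 | $8.7\times10^{-3}$ |
| 0.40 | 20 | 5.57 | 0.018 | $2.6\times10^{-8}$ |

## 4. Concluding Remarks

The number of basis functions and the number of lags cannot be chosen separately. In the setting above, the long-run variance estimate fails when $m$ reaches order $n/\tau$, and the SGLSE loses efficiency at order $n/\sqrt\tau$. The correction (2.6) removes the second restriction.

We do not claim that the growth conditions on $\tau$ are sharp. For radial bases the results concern the exact least squares projection, and the constants in the error bounds depend on the width. Roughness penalties, shrinking widths, and splines give different residual spaces or smoothers and are not covered.

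## Appendix

## Proofs

We write $C$ for constants independent of $n,m,\tau$ and the centers. Put $\theta=\omega/2$, $\kappa=\sqrt{1-\rho^2}$, and $\|p\|_W^2=\int|p|^2W$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

Identify a vector $r$ with $r(z)=\sum_ir_iz^{i-1}\in L^2(d\omega/2\pi)$. Functions act by multiplication, and $Q$ is regarded as a projection in $L^2$. Let $R_j$ consist of the multiples of $(z-1)^{\max(j,0)}$ of degree less than $n$, and let $Q_j$ project onto it. These are the vectors orthogonal to all polynomial sequences of degree less than $j$. For the polynomial basis, $Q=Q_m$.

**Lemma A.1.** *For $r\in R_j$ and $0\le l\le j$,*
$$\Big\|\frac r{(z-1)^l}\Big\|\le\frac{n^l(j-l)!}{j!}\|r\|,\qquad
\Big\|\frac r{(z-1)^l}\Big\|\le\Big(\frac n{2(j-l)}\Big)^l\|r\|\quad(l<j).\tag{A.1}$$
*Under (B), for every integer $k\ge0$,*
$$\|(1-Q_{m-k})Q\|+\|(1-Q)Q_{m+k}\|\le Ce^{-k},\qquad \|Q-Q_m\|_1\le C.\tag{A.2}$$

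*Proof.* The symmetric operator of the form $\sum_{i<n}i(n-i)|x_{i+1}-x_i|^2$ sends $i^k$ to $k(k+1)i^k$ plus lower powers. Its eigenvectors are therefore the orthonormal polynomial sequences $\nu_k$ of degree $k$, with eigenvalues $k(k+1)$. For $x=r/(z-1)\in R_{j-1}$ this gives $j(j-1)\|x\|^2\le n^2\|r\|^2/4$. When $j=1$, partial summation gives $\|x\|\le n\|r\|$. Iteration proves (A.1).

Only the Gaussian basis needs attention in (A.2). Put
$$D=\operatorname{diag}(e^{-t_i^2/(2s^2)}),\qquad 1+\eta_j=e^{\mu_j/(ns^2)},\qquad \varpi(z)=\prod_{j=1}^m(z-1-\eta_j).$$
Here $0\le\eta_j\le C_1/n$. The range of $Q$ is $D^{-1}R'$, where $R'$ consists of the multiples of $\varpi$ of degree less than $n$. Multiplying the coordinates by $t_i^{2j}$ is a contraction from $R_l$ to $R_{l-2j}$. Expanding the exponential therefore gives
$$\|(1-Q_{l-k})D^{\pm1}Q_l\|\le Ce^{-2k}.$$
Let $e_i$ and $h_l$ be the elementary and complete symmetric functions of the $\eta_j$, so that $e_i\le\binom mi(C_1/n)^i$ and $h_l\le\binom{m+l-1}l(C_1/n)^l$.

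Given $\varpi q\in R'$, put $x=(z-1)^mq$. Since $|z-1-\eta_j|\ge|z-1|$ on the circle, $\|x\|\le\|\varpi q\|$. In the expansion $\varpi q=\sum_i(-1)^ie_ix/(z-1)^i$, the $i$th term lies in $R_{m-i}$. By (A.1) its norm is at most $C_1^i\|x\|/i!$. Thus unit vectors of $R'$ lie within $Ce^{-2k}$ of $R_{m-k}$.

Conversely, for $x\in R_{m+k}$ put $x'=\varpi\sum_{l\le k}h_lx/(z-1)^{m+l}\in R'$. Since $\sum_{i+l=j}(-1)^ie_ih_l=0$ for $j\ge1$, (A.1) gives
$$\|x'-x\|\le\sum_{\substack{i\le m,\ l\le k\\ i+l>k}}e_ih_l\Big\|\frac x{(z-1)^{i+l}}\Big\|
\le\sum_{i+l>k}\frac{C_1^{i+l}}{i!\,l!}\|x\|\le Ce^{-2k}\|x\|.$$
Combining these approximations, each with $\lfloor k/2\rfloor$ in place of $k$, proves the first part of (A.2). Finally, $Q-Q_m=(1-Q_m)Q-Q_m(1-Q)$, so
$$\|Q-Q_m\|_1\le\sum_{j<m}\|Q\nu_j\|+\sum_{j\ge m}\|(1-Q)\nu_j\|\le C.\qquad\square$$

On the arc, define $\psi\in(0,\pi)$ by $\cos\theta=\kappa\cos\psi$. Put $\zeta=e^{2i\psi}=e^{iu}$ and $b=(1-\lambda)\zeta/(1-\lambda\zeta)$. Then $\cos\omega=\cos\omega(u)$. With $\oint$ denoting the average over $|\zeta|=1$, direct substitution gives
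$$\begin{gathered}
\sin\theta=\tfrac12(1+\rho)|1-\lambda\zeta|,\qquad W=\frac{\kappa\sin\psi}{\sin\theta}=\frac{d\theta}{d\psi},\\
W^2=1-|b|^2=\frac{\lambda|1-\zeta|^2}{|1-\lambda\zeta|^2},\qquad \int qW=\oint qW^2.
\end{gathered}\tag{A.3}$$
Let $U_k(\cos\psi)=\sin((k+1)\psi)/\sin\psi$, $k\in\mathbb Z$, be the Chebyshev polynomials. For a real polynomial $c$ of degree at most $\tau$, define for all $\theta$
$$\chi_k=U_k\Big(\frac{\cos\theta}\kappa\Big)-\sqrt\lambda\,e^{i\theta}U_{k-1}\Big(\frac{\cos\theta}\kappa\Big),\qquad
\Psi_c(e^{2i\theta})=e^{i\tau\theta}\sum_{j=0}^\tau c_j\chi_{\tau-2j}.\tag{A.4}$$
The next lemma is an explicit Bernstein–Szegő construction on the arc; compare [15, 17].

**Lemma A.2.** *The map $c\mapsto\Psi_c$ is a linear bijection of the real polynomials of degree at most $\tau$, with*
$$\Psi_c(0)=\kappa^{-\tau}c_0,\qquad [z^\tau]\Psi_c=\kappa^{-\tau}\{\rho c_0+(1-\rho)c_\tau\},\qquad \Psi_c(1)=\lambda^{-\tau/2}c(\lambda).\tag{A.5}$$
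*On the arc,*
$$W^2|\Psi_c|^2=(1-\rho)\big\{|c(\zeta)|^2-\operatorname{Re}\big(b\zeta^\tau c(\bar\zeta)^2\big)\big\},\tag{A.6}$$
$$g_{\Psi_c}=(1-\rho)|c(\zeta)|^2\le2|\Psi_c|^2.\tag{A.7}$$
*If $h$ is real, has degree at most $\tau$, and has no zeros in the closed unit disk, then*
$$\int\Psi_h\overline{\Psi_c}\,|h(\zeta)|^{-2}W=(1-\rho)\,c(0)/h(0).\tag{A.8}$$

*Proof.* Each $\chi_k$ is a real combination of $e^{il\theta}$ with $|l|\le|k|$ and $l\equiv k\pmod 2$. Hence $\Psi_c$ is a real polynomial of degree at most $\tau$. Its extreme coefficients come from $\chi_{\pm\tau}$. These coefficients, together with $\kappa\sqrt\lambda=1-\rho$ and $\chi_k|_{\theta=0}=\lambda^{-k/2}$, give (A.5).

Put $H=e^{i\tau\psi}c(\bar\zeta)$, $\chi=e^{-i\tau\theta}\Psi_c$, and $d_\pm=e^{\pm i\psi}-\sqrt\lambda e^{i\theta}$. Then
$$\chi=\frac{d_+H-d_-\bar H}{2i\sin\psi},\qquad |d_+|^2+|d_-|^2=\frac{4\sin^2\theta}{1+\rho},\qquad d_+\bar d_-=\rho(\zeta-\lambda).$$
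With (A.3), these give (A.6). Also
$$\operatorname{Re}\chi=\operatorname{Re}H+\rho\cot\psi\operatorname{Im}H,\qquad
\operatorname{Im}\chi=-\sqrt\lambda\,\frac{\sin\theta}{\sin\psi}\operatorname{Im}H.$$
Solving for $H$ gives $(1-\rho)|H|^2=|\chi|^2+\rho\operatorname{Im}(e^{-i\theta}\chi^2)/\sin\theta$, and the right side is (2.6). This proves the identity in (A.7) and injectivity. The inequality follows from (A.6) and $1-|b|\ge W^2/2$.

The integral in (A.8) is real by symmetry. By polarization of (A.6), it equals
$$(1-\rho)\operatorname{Re}\oint\frac{c(\zeta)-b\zeta^\tau c(1/\zeta)}{h(\zeta)}.$$
The integrand is analytic in the disk, and $b(0)=0$. $\square$

Formula (A.8) also holds for $\tau=0$, giving $\int W=1-\rho$. Taking $h=1$ and reversing coefficients shows that the orthonormal polynomials $P_k$ for $W$ satisfy $|P_k|^2=|\chi_k|^2/(1-\rho)$ on the circle.

Let $K=\sum_j|r_j|^2$, where $\{r_j\}$ is an orthonormal basis of the range of $Q$. Thus $\int qK=\operatorname{tr}(qQ)$.

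**Lemma A.3.** *Under (B), $\int|K-nW|\le C\log n$.*

*Proof.* By the trace norm bound in (A.2), we may take $Q=Q_m$. Put $N=n-m$, $E=\sqrt{n^2-m^2}$, and $q=m\cot\theta$. Let $G$ be the Gegenbauer polynomial of degree $N$ and parameter $m$, scaled so that $\int u^2=1$, where in this proof
$$u=\sin^m\theta\,G(\cos\theta),\qquad v=E^{-1}\sin^{m+1}\theta\,G'(\cos\theta).$$
The Gegenbauer equation gives, for derivatives in $\theta$,
$$u'=qu-Ev,\qquad v'=Eu-qv.$$
Integrating $(uv)'=E(u^2-v^2)$ shows that $\int v^2=1$.

Let $\varphi$ be the orthonormal polynomial of degree $N$ on the circle for the weight $\sin^{2m}\theta$, and put $\Phi=e^{-iN\theta}\sin^m\theta\,\varphi(e^{2i\theta})$. The Christoffel–Darboux formula [20, Section 11.4] reads $K=\operatorname{Im}(\bar\Phi\Phi')$. In the span of $\sin^m\theta\,e^{ik\theta}$, $k=-N,-N+2,\dots,N$, the orthogonal complement of the terms with $|k|<N$ is spanned by $u,v$ and contains $\Phi$. Hence $K$ is a constant multiple of
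$$Y=uv'-vu'=E(u^2+v^2)-2quv.$$
Since $xG'(x)-NG(x)$ has degree less than $N$, we have $\int quv=mN/E$. Thus $\int Y=2nN/E$, and $\int K=N$ gives $K=EY/(2n)$.

At $\theta=\pi/2$ one of $u,v$ vanishes. By the Gegenbauer normalization [20, Section 4.7], the square of the other is
$$n\,\frac{\Gamma(l+\frac12)\Gamma(l+\nu)}{\Gamma(l+1)\Gamma(l+\nu+\frac12)}=\frac{2n}E\{1+O(n^{-1})\},$$
where $(2l,\nu)$ is $(N,m)$ or $(N-1,m+1)$. Therefore $K/(nW)=1+O(n^{-1})$ at that point.

For $\arcsin\rho<\theta\le\pi/2$, put $P=\sqrt{E^2-q^2}=nW$ and $D=u^2-v^2$. The differential equations give $Y'=-2q'uv$ and $D'=2q(u^2+v^2)-4Euv$. It follows that
$$Y^2=P^2D^2+(D'/2)^2,\qquad (Y/P)'=\eta D',\qquad \eta=\frac{Eq'}{2P^3}.$$
In particular $|D|\le Y/P$. Since $|\eta|$ decreases in $\theta$, integration by parts yields
$$\Big|\frac YP(\theta)-\frac YP(\pi/2)\Big|\le2|\eta(\theta)|\max_{[\theta,\pi/2]}\frac YP.$$
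If $|\eta(\theta)|\le1/4$, the maximum is at most twice the value at $\pi/2$. Hence in all cases $K\ge nW(1-C/n)(1-4|\eta|)_+$. Since $4|\eta|nW\le2\rho/(\sin^2\theta-\rho^2)$, on the arc we obtain
$$(nW-K)_+\le C+\min\{n,(\sin\theta-\rho)^{-1}\}.$$
Its integral is $O(\log n)$ because $\rho\le\rho_0$. Finally, $\int K=\int nW$ implies $\int|K-nW|=2\int(nW-K)_+$. $\square$

Put $\mathcal K=\sum_{k\le2\tau}|P_k|^2\ge1$. Then $|p|^2\le\mathcal K\|p\|_W^2$ whenever $\deg p\le2\tau$. This bound can be exponentially large inside the gap, and the next lemma shows that residuals have too little mass there for that to matter.

**Lemma A.4.** *Assume (B) and $\tau^5=o(n)$. There is a set $\mathcal G$, disjoint from the arc, such that*
$$\mathcal K\le C\tau^3\ \text{ off }\mathcal G,\qquad \int_{\mathcal G}\mathcal K^2|r|^2\le Cn^{-2}\|r\|^2\tag{A.9}$$
*for $r$ in the range of $Q$ or of $Q_m$. Consequently, for $\deg p\le2\tau$,*
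$$\sup_{\mathcal G^c}|p|+\|pQ\|+\|pQ_m\|\le C\tau^{3/2}\|p\|_W.\tag{A.10}$$

*Proof.* We have $|U_k|\le k+1$ on $[-1,1]$ and $U_k(\cosh y)\le(k+1)e^{k\sinh y}$. Hence
$$\mathcal K\le C\tau^3\exp\{C\tau(\rho^2-\sin^2\theta)_+^{1/2}\}.$$
If $\tau\rho\le1$, take $\mathcal G$ empty. Otherwise put $\eta=(2\tau^2\rho^2)^{-1}$ and $\mathcal G=\{\sin\theta<\rho(1-\eta)\}$. The first bound follows.

Let $k=\lfloor\eta m/4\rfloor$. For $r\in R_{m-k}$, the second inequality in (A.1) gives
$$\int_{\mathcal G}|r|^2\le\Big(\frac{m(1-\eta)}{m-2k}\Big)^{2k}\|r\|^2\le e^{-\eta k}\|r\|^2.$$
By (A.2), the same bound holds up to a constant on the range of $Q$. Finally, $\eta k\ge n/(16\tau^4)-1$, which is of larger order than $\tau+\log n$. $\square$

Call a random vector $Z$ *admissible* if $\|Q\,\mathbb EZ\|=O(1)$ and $Z-\mathbb EZ$ is a segment of a fixed stationary Gaussian sequence with $\sum_k|k\gamma_Z(k)|<\infty$. Denote its spectrum by $f_Z$.

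**Lemma A.5.** *Under the conditions of Lemma A.4, let $Z$ be admissible and $r=QZ$.*

(a) *For nonrandom $q$ with $|q|\le\mathcal K$, $\int q|r|^2=n\int qf_ZW+O_p(\tau^2\sqrt n)$.*

(b) *The same holds simultaneously for all $q=p_1\bar p_2$ with $\deg p_j\le2\tau$ and $\|p_j\|_W\le1$.*

(c) *If $\Pi$ is a nonrandom orthogonal projection in $L^2$ of rank $\ell$, then $\mathbb E\sup_p\|\Pi(pr)\|^2\le C\ell\tau^3$, the supremum being over the same polynomials.*

*Proof.* First suppose $\mathbb EZ=0$. The operator $(1-Q_m)z^kQ_m$ has rank at most $|k|$. With (A.2), this gives
$$\|(1-Q)f_ZQ\|_1\le C.\tag{A.11}$$
Now
$$\mathbb E\int q|r|^2=\operatorname{tr}(qQf_ZQ)=\int qf_ZK-\operatorname{tr}\{q(1-Q)f_ZQ\}.$$
Apply this and Lemma A.3 to the part of $q$ off $\mathcal G$, and apply (A.9) to the rest. The bias in (a) is $O(\tau^3\log n)$, uniformly in $q$.

The variance is at most $C\|qQ\|_2^2=C\int|q|^2K$. Since $\int\mathcal KW=2\tau+1$, Lemmas A.3 and A.4 give $\int\mathcal KK\le Cn\tau$ and $\int\mathcal K^2K\le Cn\tau^4$. This proves (a). Summing the variance bound over $q=P_j\bar P_k$ again gives $C\int\mathcal K^2K$. That sum bounds the expected squared operator norm of the centered Gram matrix, proving (b). An admissible mean changes these forms by at most
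$$C\tau^3+C\tau^{3/2}\Big(\int\mathcal K|Q(Z-\mathbb EZ)|^2\Big)^{1/2}=O_p(\tau^2\sqrt n).$$

For (c), let $\{v_j\}$ be an orthonormal basis of the range of $\Pi$. The expectation is at most $C\sum_{j,k}\|Q\bar P_kv_j\|^2$. Splitting $v_j$ over $\mathcal G$ and its complement and using (A.9) bounds the sum over $k$ by $C\tau^3$. $\square$

*Proof of Theorem 2.1.* Let $r=Q(\boldsymbol\alpha+\boldsymbol\varepsilon)$. Lemma A.5(b) gives (2.9) with $\|pr\|^2/n$ in place of $\mathcal L(p)$. The vector $r-\widehat{\boldsymbol\varepsilon}$ is the projection of $r$ onto the columns of $\widetilde{\mathbf X}$. It lies in the range of $Q$ and has norm $O_p(1)$ by independence. Apply (A.10) to this vector, and Lemma A.5(c) to the $2\tau$ boundary coefficients omitted in (2.4). Uniformly in $p$,
$$\big|\sqrt{n\mathcal L(p)}-\|pr\|\big|=O_p(\tau^2)\|p\|_W.$$
This proves the theorem. $\square$

*Proof of Theorem 2.2.* The function $\cos k\omega(u)$ is a cosine polynomial of degree $|k|$ bounded by one. By Bernstein's inequality and (A), $f(\omega(u))$ and $F(\omega(u))$ have two uniformly bounded derivatives. Convolve $1/f(\omega(u))$ with a Jackson kernel and apply the Fejér–Riesz theorem. We obtain a real polynomial $h$ of degree less than $\tau$, zero-free in the closed disk, with $h(0)>0$ and
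$$|h(e^{iu})|^2=1/f(\omega(u))+O(\epsilon_n),\qquad \epsilon_n=\tau^{-2}.\tag{A.12}$$
In the autoregressive case of (C), no smoothing is needed and we take $\epsilon_n=0$. The second derivative of $\log|h|^2$ is bounded, so its Fourier coefficients $l_k$ satisfy $\sum|kl_k|\le C$. Hence $h$, $1/h$, and $h'$ are uniformly bounded in the disk.

If the ratio of two quadratic forms lies within $1\pm\eta$, $\eta\le1/2$, their normalized predictors differ by $O(\eta)$ in either norm. Indeed, in orthonormal coordinates for the first form they are a unit vector $e$ and $G^{-1}e/(e'G^{-1}e)^{1/2}$, where $\|G-I\|\le\eta$. By (A.5) and (A.8), $\Psi_h/\sqrt{1-\rho}$ is the normalized predictor for the weight $W/|h|^2$. Consequently
$$\|\widehat p-p_*\|_W=O_p(\tau^2/\sqrt n),\qquad \|p_*-\Psi_h/\sqrt{1-\rho}\|_W=O(\epsilon_n).\tag{A.13}$$

For $\deg p\le\tau$, (A.8) with $h=1$ and reversal of coefficients give $|p_0|+|p_\tau|\le C\kappa^{-\tau}\|p\|_W$. Since $|P_k(1)|^2=\lambda^{-k}/(1-\rho)$, also $|p(1)|\le C\sqrt\tau\,\lambda^{-\tau/2}\|p\|_W$. As $\sqrt\tau(\tau^2/\sqrt n+\epsilon_n)\to0$, (A.5) yields
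$$\sqrt{1-\rho}\,\big(\kappa^\tau\widehat p_0,\ \kappa^\tau\widehat p_\tau,\ \lambda^{\tau/2}\widehat p(1)\big)=\big(h(0),\ \rho h(0),\ h(\lambda)\big)+o_p(1).$$
The Poisson formula gives $h(x)^{-2}=L(x)\{1+O(\epsilon_n)\}$ for $0\le x<1$. Now (2.11) follows from $\widehat a_\tau=-\widehat p_\tau/\widehat p_0$, $\widehat\sigma=1/\widehat p_0$, and $\widehat f(0)=\widehat p(1)^{-2}$. For the last assertion, $\lambda^\tau\to e^{-2x}$ and $L$ is bounded. If $x<\infty$, then $\rho\to0$ and $L(\lambda)\to f(0)$. $\square$

From now on the conditions of Theorem 2.3 are in force.

**Lemma A.6.** *With probability tending to one, $\widehat p$ has no zeros in the closed unit disk. For admissible $Z$,*
$$Z'\widehat{\mathbf M}Z=\|\widehat p\,QZ\|^2+o_p(\sqrt n).\tag{A.14}$$

*Proof.* Factor $\widehat p=(1-xz)q$, where $1/x$ is any zero, and write $\|q\|_f^2=\int|q|^2fW$. The normal equations make $\widehat p$ orthogonal to $zq$ under $\mathcal L$, so
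$$\mathcal L(q)=\mathcal L(\widehat p)+|x|^2\mathcal L(zq).$$
By (A.10), the set $\{|1-xz|<C^{-1}\tau^{-3}\}$ carries at most half of $\|q\|_f^2$ when $C$ is large. Thus $\|\widehat p\|_f^2\ge C^{-1}\tau^{-6}\|q\|_f^2$. Theorem 2.1 applies to complex polynomials as well, and $\|zq\|_f=\|q\|_f$. Simultaneously for all zeros, therefore,
$$|x|^2\le1-C^{-1}\tau^{-6}+O_p(\tau^2/\sqrt n).$$
Since $\tau^8=o(\sqrt n)$, the first assertion follows.

Write $\widehat{\mathbf V}^{-1}=T'T$, with $T$ lower triangular with positive diagonal. Its rows after the first $\tau$ apply the filter $\widehat p$. With probability tending to one,
$$\|T\|\le\max|\widehat p|\le2^\tau\widehat p_0\le n^\tau,\qquad
\|T\|\|T^{-1}\|\le\frac{\max|\widehat p|}{\min|\widehat p|}\le(C\tau^6)^\tau\le n^\tau.$$
With $r=QZ$, the left side of (A.14) is the minimum of $\|T(r-v)\|^2$ over $v$ in the span of $\mathbf B$.

For the upper bound take $v=0$. Each of the first $\tau$ rows of $T$ applies a filter $p$ with $\int|p|^2/|\widehat p|^2=1$. By (A.10), these filters satisfy $\|p\|_W^2=O_p(\tau^3)$ uniformly. Lemma A.5(c), applied to each coordinate, gives $\|Tr\|^2\le\|\widehat pr\|^2+O_p(\tau^7)$.

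For the lower bound put $k=\lceil5\tau\log n\rceil$. Let $\Pi_-$ project onto the multiples of $z^\tau(z-1)^{m+k}$ of degree less than $n$. Let $\Pi_+$ project onto the multiples of $(z-1)^{\max(m-k,0)}$ of degree less than $n+\tau$. Then $\Pi_+-\Pi_-$ is a projection of rank at most $2\tau+2k$.

The minimizer $v$ has norm at most $n^\tau\|r\|$. By (A.2), it lies within $Ce^{-k}\|v\|$ of a polynomial sequence of degree less than $m+k$. Filtering preserves such sequences on the coordinates $\tau+1,\dots,n$, so $\Pi_-T$ annihilates them. Hence
$$\|T(r-v)\|\ge\|\Pi_-(\widehat pr)\|-Cn^{-3}\|r\|.$$
Similarly, (A.2) gives $\|(1-\Pi_+)(\widehat pr)\|\le Cn^{-3}\|r\|$. Finally, Lemma A.5(c) gives $\|(\Pi_+-\Pi_-)(\widehat pr)\|^2=O_p(\tau^4\log n)$. Since $\|r\|$ and $\|\widehat pr\|$ are $O_p(\sqrt n)$, (A.14) follows. $\square$

**Lemma A.7.** *Let $g$ and $\widehat g$ be cosine polynomials of degree at most $\tau$. Suppose that $g$ is nonrandom and nonnegative on the arc, and that*
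$$\int gW\ge C^{-1},\qquad \|g\|_W\le C\tau^{3/2},\qquad \|\widehat g-g\|_W=O_p(\tau^{7/2}/\sqrt n).$$
*Put $r=Q(\boldsymbol\alpha+\boldsymbol\varepsilon)$. There are standard normal vectors $N_n$ such that*
$$\frac{\widetilde{\mathbf X}'\mathbf T(\widehat g)\widetilde{\mathbf X}}n=\int gFW+o_p(1),\qquad
\frac{\widetilde{\mathbf X}'\mathbf T(\widehat g)r}{\sqrt n}=\Big(\int g^2fFW\Big)^{1/2}N_n+o_p(1).\tag{A.15}$$
*Consequently the estimator (2.7) with weight $\widehat g$ has asymptotic covariance $\Sigma(g)$.*

*Proof.* Let $X_j$ be the columns of $\mathbf X$. The vectors $X_j\pm X_k$ and $X_j\pm(\boldsymbol\alpha+\boldsymbol\varepsilon)$ are admissible. Apply Lemma A.5(b) with $p_1=z^\tau q$ and $p_2=z^\tau$, and polarize. Uniformly over cosine polynomials $q$ of degree at most $\tau$,
$$\Big\|\widetilde{\mathbf X}'\mathbf T(q)\widetilde{\mathbf X}-n\int qFW\Big\|+\|\widetilde{\mathbf X}'\mathbf T(q)r\|=O_p(\tau^2\sqrt n)\|q\|_W.$$
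This proves the first relation and lets us replace $\widehat g$ by $g$ in the second.

Given $\boldsymbol\varepsilon$, the vector $\widetilde{\mathbf X}'\mathbf T(g)r$ is centered normal with covariance $\int F|Q(gr)|^2$. With $\Delta=Q-Q_m$,
$$(1-Q)gQ=(1-Q_m)gQ_m+(1-Q_m)g\Delta-\Delta gQ.$$
The first term has rank at most $2\tau$. Using (A.2) and Lemma A.4, and splitting $g\Delta$ over $\mathcal G$ and its complement, we get $\|(1-Q)gQ\|_2\le C\tau^2\|g\|_W$. Hence $\|(1-Q)gr\|=O_p(\tau^{7/2})$, while $\|gr\|=O_p(\tau^3\sqrt n)$. Since $g^2\le C\tau^3\mathcal K$, Lemma A.5(a) gives
$$\int F|Q(gr)|^2=n\int g^2fFW+O_p(\tau^{13/2}\sqrt n).$$
The error is $o_p(n)$, which proves (A.15). Both integrals in (A.15) have eigenvalues bounded away from zero and bounded condition numbers, so the last assertion follows. $\square$

*Proof of Theorem 2.3.* For the SOLSE, use Lemma A.7 with $g=\widehat g=1$. For the SGLSE, take $g=|p_*|^2$ and $\widehat g=|\widehat p|^2$. The hypotheses follow from (A.10) and (A.13). By polarization of (A.14), the relations (A.15) also hold for $\mathbf X'\widehat{\mathbf M}\mathbf X$ and $\mathbf X'\widehat{\mathbf M}(\boldsymbol\alpha+\boldsymbol\varepsilon)$.

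With the true covariance, the matrix $\mathbf M$ corresponding to (2.5) is the inverse of $QfQ$ on the range of $Q$. The difference
$$\mathbf M-Qf^{-1}Q=\mathbf MQf(1-Q)f^{-1}Q$$
has bounded trace norm by (A.11). Lemma A.5(a) therefore gives $\mathbf X'\mathbf M\mathbf X/n=\Sigma_0^{-1}+o_p(1)$. Given $\mathbf X$, the vector $\mathbf X'\mathbf M\boldsymbol\varepsilon$ is $N(0,\mathbf X'\mathbf M\mathbf X)$, and $\mathbf X'\mathbf M\boldsymbol\alpha=O_p(1)$. This proves part 1.

To compute $\Sigma_n$, put $\Theta_0=b\zeta^\tau$, $\Theta=\Theta_0h(\bar\zeta)/h(\zeta)$, and $\widetilde J(u)=|h(e^{iu})|^2F(\omega(u))$. By (A.3) and (A.6),
$$\begin{aligned}
I_1&:=\frac{\int|\Psi_h|^2FW}{1-\rho}=\oint\widetilde J\,(1-\operatorname{Re}\Theta),\\
I_2&:=\frac{\int|\Psi_h|^4|h|^{-2}FW}{(1-\rho)^2}=\oint\widetilde J\,(1-\operatorname{Re}\Theta)^2\Big(1+\frac{4\rho^2}{\kappa^2|1-\zeta|^2}\Big).
\end{aligned}\tag{A.16}$$
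The Taylor coefficients of $\Theta_0$ are nonnegative, vanish through degree $\tau$, and sum to one. Also $\oint|\Theta_0|^2=\rho$ and $\Theta_0'(1)=\tau+(1-\lambda)^{-1}=:D$. Use $\oint(1-\cos ku)/|1-\zeta|^2=k/2$ and the identity
$$(1-\operatorname{Re}\Theta_0)^2=2(1-\operatorname{Re}\Theta_0)-\tfrac12(1-\operatorname{Re}\Theta_0^2)-\tfrac12W^2.$$
They give
$$\oint(1-\operatorname{Re}\Theta_0)^2=1+\frac\rho2,\qquad
\oint\frac{(1-\operatorname{Re}\Theta_0)^2}{|1-\zeta|^2}=\frac D2-\frac\lambda{2(1-\lambda^2)}=\frac\tau2+\frac{(1+\rho)^2}{8\rho}.\tag{A.17}$$

For white errors and covariates, $h$ and $J$ are constant and $p_*=\Psi_h/\sqrt{1-\rho}$. Thus
$$\Sigma_n=I_1^{-1}I_2I_1^{-1}=\Big(\frac1{1-\rho}+\frac{2\tau\rho^2}{1-\rho^2}\Big)J^{-1},\qquad \Sigma_0=\frac{J^{-1}}{1-\rho}.$$
This proves part 3.

Now let $\tau\to\infty$. By (A.10) and (A.13), $p_*-\Psi_h/\sqrt{1-\rho}=O(\tau^{-1/2})$ uniformly on the arc. The $L^2(W)$ and $L^4(W)$ norms of $p_*$ are bounded below. With (A.12), it follows that $\Sigma_n$ equals $I_1^{-1}I_2I_1^{-1}$ up to a relative error $o(1)$.

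The function $F(\omega(u))h(e^{-iu})^2$ is uniformly Lipschitz, so its $k$th Fourier coefficient is $O(1/|k|)$. Hence $\oint\widetilde J\Theta=O(1/\tau)$, and
$$I_1=A+O(\tau^{-1}),\qquad \oint\widetilde J\,(1-\operatorname{Re}\Theta)^2=A+O(\tau^{-1}+\rho).$$
For $|u|\le\pi$ we have $|\Theta-\Theta_0|+\|\widetilde J(u)-\widetilde J(0)\|\le C|u|$ and $|1-\Theta_0|\le\min(2,D|u|)$. Therefore
$$\big\|\widetilde J(u)(1-\operatorname{Re}\Theta)^2-\widetilde J(0)(1-\operatorname{Re}\Theta_0)^2\big\|\le C|u|\min(1,D|u|).$$
The integral of this bound against $|1-\zeta|^{-2}$ is $O(\log D)$. By (A.17),
$$I_2=A+\frac{2\tau\rho^2}{\kappa^2}J(\omega_\rho)+O(\tau^{-1}+\rho+\rho^2\log\tau).$$
The error is $o(1+\tau\rho^2)$, because $1+\tau\rho^2\ge2\rho\sqrt\tau$. This proves (2.13).

All eigenvalues of $\Sigma_n$ are thus of order $1+\tau\rho^2$, which gives the criterion for root-$n$ consistency. Along any subsequence with $\tau\rho^2$ bounded, $\rho\to0$ and $A^{-1}-\Sigma_0\to0$. Since $\Sigma_0$ is bounded and $J$ is uniformly positive definite, the criterion for efficiency follows. $\square$

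*Proof of Theorem 2.4.* By (A.7), at each point of the arc the map $p\mapsto\sqrt{g_p}$ is a seminorm bounded by $\sqrt2|p|$. Its value at $\Psi_h/\sqrt{1-\rho}$ is $|h|$. Relations (A.10), (A.12), and (A.13) therefore give, uniformly on the arc,
$$g_{p_*}=1/f+O(\tau^{3/2}\epsilon_n)=1/f+o(1),\qquad g_{\widehat p}=g_{p_*}+O_p(\tau^{7/2}/\sqrt n).$$
Lemma A.7 applies with $g=g_{p_*}$ and $\widehat g=g_{\widehat p}$. Finally, $\Sigma(g_{p_*})=\Sigma_0+o(1)$ and $\int g_{p_*}FW=\Sigma_0^{-1}+o(1)$. $\square$
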